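# Soft-margin classification of object manifolds from a single cavity identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responses of a neural population to one object under varying conditions form a manifold, and a readout that recognizes the object must give the whole manifold one label. Cohen and Sompolinsky used replicas to describe linear readouts trained with a soft margin. They predicted the norm of the weights, the distribution of fields and slacks, the classification errors, and a critical load beyond which the optimal readout is zero. Here we prove these predictions for points, spheres and general compact manifolds. Gaussian integration by parts splits the data matrix into a row-cavity part and a column-cavity part, after which the Cauchy–Schwarz inequality and convexity identify the optimum. The proof needs no Gaussian comparison theorem, response function or iterative algorithm. It also gives the critical load for manifolds of any shape.

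## I. INTRODUCTION

*Soft margins for manifolds.* A soft-margin classifier may violate its margin constraints at a price [1]. Cohen and Sompolinsky [2] assigned one slack variable to each object manifold and developed a mean-field theory of the resulting classifier. Their main result is a pair of self-consistent equations that determines its behavior and, for spheres, loses its solution at a finite load. The derivation is a replica-symmetric calculation, supported by simulations.

*Previous works on manifold classification.* That theory extends the max-margin calculations for points [3] and for manifolds [4]. Clark and Sompolinsky [5], following Mézard [6], shortened those calculations by adding one datum and one feature to the system. Their cavity argument is the closest in spirit to ours. It is not rigorous, since it rests on linear response and on self-averaging of the response functions.

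*Previous works on rigorous theory.* We know of no published proof of the predictions of [2], but several general methods apply to convex problems of this kind. Rigorous cavity and leave-one-out proofs control the response of the optimizer, typically through an inverse Hessian [7–9]. Message-passing proofs establish a state evolution and then the convergence of an iteration [10].

The shortest established route is the convex Gaussian min-max theorem [11–13], which has been applied to support vector machines [14,15] and recently extended to matrix variables [16]. One proves Gordon's comparison inequality, restricts to compact sets, and uses minimax duality for the reverse bound. One then reduces an auxiliary random problem to scalars and shows that it converges uniformly. A further comparison, for a perturbed or constrained problem, gives the distribution of the fields.

*The role of the two cavities.* We replace those steps by one identity (Lemma 1). Two choices of test vectors in it give two inequalities for the trained classifier. The mean-field solution satisfies the same inequalities, and convexity forces the two to coincide. The response coefficient $k$ is never computed as a derivative. It appears as the constant of proportionality in an equality case of Cauchy–Schwarz.

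## II. RESULTS

Throughout, $c>0$ is fixed and $N,P\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The labels $y^\mu=\pm1$ are independent of the data. Limits of random quantities are in probability, and $H$ is the standard Gaussian tail function. We describe points and spheres first. Both are special cases of the theorem in Section II D, which is proved in the Appendix.

### A. Soft classification of points

Let $x^1,\dots,x^P\in\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries. The classifier $w^*$ minimizes $(|w|^2+c\sum_\mu(s^\mu)^2)/N$ subject to $y^\mu w\cdot x^\mu\ge1-s^\mu$.

*Self-consistent equations.* Let $t\sim\mathcal N(0,1)$. At every load the equations

$$
1=\alpha\Big(\frac{ck}{1+ck}\Big)^2\,\mathbb E\,(q^{-1/2}-t)_+^2,\qquad 1-k=\alpha\,\frac{ck}{1+ck}\,H(-q^{-1/2})\tag{1}
$$

have exactly one positive solution, and $|w^*|^2/N\to q$.

*Field distribution and errors.* With $z=\sqrt q\,t$, the limiting slack and field are

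$$
s=\frac{(1-z)_+}{1+ck},\qquad V_0=z+cks.\tag{2}
$$

The training error tends to $H(ck/\sqrt q)$. With noise of variance $\sigma^2/N$ added to each input component, the error tends to $\mathbb E\,H(V_0/(\sigma\sqrt q))$.

### B. Methods for soft classification of manifolds

Fix a nonempty compact set $\mathcal M\subset\mathbb R^D$ and put $d=D+1$. Manifold $\mu$ consists of the points $u_0^\mu+\sum_{l=1}^DS_lu_l^\mu$ with $\vec S\in\mathcal M$, where all entries of the $u_l^\mu\in\mathbb R^N$ are independent $\mathcal N(0,1/N)$.

Let $A^\mu$ be the $d\times N$ matrix with rows $y^\mu u_l^\mu$. Stacking these gives an $m\times N$ matrix $A$, with $m=Pd$, whose entries are independent $\mathcal N(0,1/N)$. For $v=(v_0,\vec v)\in\mathbb R^d$ define

$$
K=\{1\}\times\operatorname{conv}\mathcal M,\qquad h(v)=\min_{S\in K}S\cdot v,\qquad s(v)=(1-h(v))_+ .
$$

*Manifold-slack method.* The smallest field on manifold $\mu$ is $h(A^\mu w)$, and the slack is charged for this field. Thus $w^*$ is the unique minimizer of

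$$
L(w)=\frac1N|w|^2+\frac cN\sum_{\mu=1}^Ps(A^\mu w)^2,\qquad L^*=L(w^*).\tag{3}
$$

*Center-slack method.* Training on the centers alone is the same problem with $\mathcal M=\{0\}\subset\mathbb R^D$. The classifier is then tested on the actual manifolds.

### C. Soft classification of spheres

#### 1. Center-slack

The order parameters obey (1). On a sphere of radius $R$ the error tends to $\mathbb E\,H\big(V_0/\sqrt{q(\sigma^2+R^2)}\big)$, with $V_0$ as in (2).

#### 2. Manifold-slack

*Self-consistent equations.* Here $h(v)=v_0-R|\vec v|$. For $z\sim\mathcal N(0,qI_d)$ put

$$
s=\max\Big\{0,\ \frac{1-z_0+R|\vec z|}{1+ck(1+R^2)},\ \frac{1-z_0}{1+ck}\Big\},\qquad \zeta=\min(|\vec z|,\,ckRs).\tag{4}
$$

The three entries of the maximum are the interior, touching and embedded regimes of [2]. The limiting fields are $V_0=z_0+cks$ and $\vec V=(1-\zeta/|\vec z|)\vec z$, where

$$
q=\alpha\,\mathbb E\big[(cks)^2+\zeta^2\big],\qquad (1-k)q=\alpha\,\mathbb E\big[|\vec z|\zeta-cksz_0\big].\tag{5}
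$$

*Phase transition.* Let $\tau$ have the chi distribution with $D$ degrees of freedom. Equations (5) have a positive solution exactly when $\alpha<\alpha_C$, where

$$
\alpha_C^{-1}=\mathbb E\big[\tau\min(\tau,xR)\big],\qquad x=R\,\mathbb E(\tau-xR)_+ .\tag{6}
$$

This is the soft capacity of [2].

### D. Soft classification of general manifolds

Let $t\sim\mathcal N(0,I_d)$ and $\ell=\frac c2s^2$. For $k>0$ set

$$
\ell_k(z)=\min_v\Big\{\ell(v)+\frac{|v-z|^2}{2k}\Big\},
$$

and denote the minimizer by $\operatorname{prox}_k(z)$.

*Self-consistent equations.* With $z=\sqrt q\,t$ and $V=\operatorname{prox}_k(z)$, the equations are

$$
q=\alpha\,\mathbb E|z-V|^2,\qquad (1-k)q=\alpha\,\mathbb E[z\cdot(z-V)].\tag{7}
$$

They are the stationarity conditions of the replica expression of [2],

$$
\mathcal L(q,k)=q-\frac qk+\frac{\alpha q}{k}\,\mathbb E\min_{h(u)\ge1/\sqrt q}\Big\{|\vec u-\vec t\,|^2+\frac{ck}{1+ck}(u_0-t_0)^2\Big\}.\tag{8}
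$$

*Capacity.* Define $\alpha_C\in(0,\infty]$, which does not depend on $c$, by

$$
\alpha_C^{-1}=d-\min_{x\ge0}\mathbb E\operatorname{dist}(t,xK)^2.\tag{9}
$$

**Theorem.**

**(i)** *If $\alpha<\alpha_C$, then (7) has exactly one solution with $q,k>0$, and*

$$
\frac{|w^*|^2}{N}\to q,\qquad L^*\to\mathcal L(q,k)=c\alpha\,\mathbb E\,s(V),\qquad \frac1P\sum_\mu\varphi(A^\mu w^*)\to\mathbb E\,\varphi(V)
$$

*for every $\varphi$ satisfying $|\varphi(u)-\varphi(v)|\le C(1+|u|+|v|)|u-v|$ for some constant $C$.*

*The fraction of manifolds containing a misclassified point tends to $\mathbb P(h(V)<0)$. Suppose a test point is taken from a uniformly chosen manifold, with coordinates $\vec S$ drawn from any fixed distribution, and noise $\mathcal N(0,\sigma^2I_N/N)$ is added, $\sigma\ge0$. Then its error probability tends to*

$$
\mathbb P\big(V_0+\vec S\cdot\vec V+\sigma\sqrt q\,\eta<0\big),
$$

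*where $V$, $\vec S$ and $\eta\sim\mathcal N(0,1)$ are independent.*

**(ii)** *If $\alpha\ge\alpha_C$, then (7) has no positive solution, $|w^*|^2/N\to0$ and $L^*\to c\alpha$.*

**(iii)** *If $\alpha>\alpha_C$, then with probability tending to one $w^*=0$ and every slack equals $1$.*

*Comparison with max-margin classification.* The inverse max-margin capacity of [4] is $\mathbb E\operatorname{dist}(t,\{h\ge0\})^2$. By the polar decomposition of $t$, this equals the right side of (9) with the minimum taken inside the expectation. Hence the soft capacity is at least the max-margin capacity.

## III. DISCUSSION

*What makes the proof short.* Cavity arguments usually compute the difference between a field and its cavity field. We only bound its norm, in (A6), and obtain a matching bound for the multipliers, in (A7). The single comparison (A10) then gives the norm, the loss, the field distribution and the uniqueness of $(q,k)$.

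*Sources of the ideas.* Inequalities (A6) and (A7) are versions, for the optimizer alone, of the Wasserstein bound on projections in [17] and of Gordon's escape inequality [11]. Integration by parts and the Poincaré inequality were used to study convex estimators in [18]. The splitting in Lemma 1 resembles the representation of a circular operator by creation and annihilation operators [19]. We have not seen it used to obtain these two inequalities.

The existence argument in Lemma 5 follows Bellec and Koriyama [20], who build on [15,21]. Their recovery threshold has the form (9), which is also familiar from conic geometry [22]. The net estimate in Appendix 6 is the usual argument for a Kashin-type bound [23].

*Scope.* The authors of [2] also approximate their limiting formulas, for small noise, for choosing $c$, and by effective spheres at large $D$. Those approximations are separate from the mean-field theorem, and we make no claim about their accuracy.

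*Future work.* The theorem leaves open the probability of $w^*=0$ at $\alpha=\alpha_C$. It would also be useful to extend the identity to correlated centers and non-Gaussian axes.

## APPENDIX: DETAILED DERIVATIONS

### 1. Notation and standard facts

Constants $C$ do not depend on $N$. For random vectors of length $m$ or $N$, put

$$
\langle a,b\rangle=N^{-1}\mathbb E[a\cdot b],\qquad \|a\|^2=\langle a,a\rangle .
$$

For square-integrable functions $X,Y$ of $t\in\mathbb R^d$, put $\langle X,Y\rangle=\alpha\,\mathbb E[X\cdot Y]$. If $g\in\mathbb R^m$ has standard Gaussian blocks $g^\mu\in\mathbb R^d$, then $X(g)$ denotes the vector with blocks $X(g^\mu)$. Thus $\langle X(g),Y(g)\rangle\to\langle X,Y\rangle$.

We use four textbook facts [24–26].

* **(F1)** For a standard Gaussian vector $g$ and a locally Lipschitz $f$ with polynomially bounded gradient, $\mathbb E[g_if]=\mathbb E\,\partial_if$ and $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Every function differentiated in Appendices 2 and 3 is of this kind.
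* **(F2)** A standard Gaussian $a\times b$ matrix has operator norm at most $C(\sqrt a+\sqrt b+u)$ with probability at least $1-2e^{-u^2}$.
* **(F3)** The point $p=\operatorname{prox}_k(z)$ is characterized by $z-p\in k\,\partial\ell(p)$. The function $\ell_k$ is convex, with gradient $\lambda=(z-p)/k$. Increments satisfy $\delta p\cdot\delta z\ge|\delta p|^2$ and $\delta\lambda\cdot\delta z\ge k|\delta\lambda|^2$.
* **(F4)** Let $J,G$ be finite continuous convex functions on a Hilbert space, with $G<0$ somewhere. At a minimizer of $J$ on $\{G\le0\}$ there is $\beta\ge0$ with $0\in\partial J+\beta\,\partial G$ and $\beta G=0$. The subgradients of $X\mapsto\alpha\,\mathbb E\,\ell(X)$ are the square-integrable $\Lambda$ with $\Lambda\in\partial\ell(X)$ almost surely.

For our loss,

$$
\partial\ell(v)=\{-c\,s(v)S:\ S\in K,\ S\cdot v=h(v)\},\qquad 1-2h\le s^2\le(1-h)^2.\tag{A1}
$$

### 2. The cavity identity

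Divide the manifolds, and separately the columns of $A$, into groups of between $\log N$ and $3\log N$ members. Each resulting group of rows or columns has at most $n=3d\log N$ members. Let $\mathbb E_i$ average over the group of rows containing row $i$, and let $\mathbb E^j$ average over the group of columns containing column $j$.

For functions $a(A)\in\mathbb R^m$ and $b(A)\in\mathbb R^N$, define the cavity fields

$$
(Ub)_i=\sum_jA_{ij}\,\mathbb E_ib_j,\qquad (Wa)_j=\sum_iA_{ij}\,\mathbb E^ja_i .
$$

Write $\partial_{ij}=\partial/\partial A_{ij}$ and $\mathcal E(b)=N^{-2}\sum_{i,j}\mathbb E|\partial_{ij}b|^2$. Call a vector $b$, of either length, *stable* if $\|b\|=O(1)$ and $\mathcal E(b)\le(\log N)^{O(1)}$. The Poincaré inequality in (F1), applied to one group at a time, gives

$$
\sum_i\mathbb E|b-\mathbb E_ib|^2\le nN\mathcal E(b),\qquad \sum_j\mathbb E|a-\mathbb E^ja|^2\le nN\mathcal E(a).\tag{A2}
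$$

**Lemma 1.** *For stable $a$ and $b$,*

$$
\langle a,Ab\rangle=\langle a,Ub\rangle+\langle Wa,b\rangle+o(1).
$$

*Proof.* Neither $\mathbb E_ib$ nor $\mathbb E^ja$ depends on $A_{ij}$. Integrating by parts in each of the three terms gives

$$
\langle a,Ab\rangle-\langle a,Ub\rangle-\langle Wa,b\rangle=\frac1{N^2}\sum_{i,j}\mathbb E\big[(b_j-\mathbb E_ib_j)\,\partial_{ij}a_i+(a_i-\mathbb E^ja_i)\,\partial_{ij}b_j\big].
$$

By Cauchy–Schwarz and (A2), the absolute value is at most $2\sqrt{n\,\mathcal E(a)\mathcal E(b)/N}$. ∎

Call a vector $g$ *groupwise Gaussian* if its restriction to each group is standard Gaussian. No independence between groups is required. A centered sum of $p\ge\log N$ independent, identically distributed, square-integrable terms has $L^2$ norm $O(p/\sqrt{\log N})$. The triangle inequality over groups therefore gives, for $g\in\mathbb R^m$ and square-integrable $f$,

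$$
\frac1P\sum_\mu f(g^\mu)\to\mathbb E f(t)\quad\text{in }L^2.\tag{A3}
$$

Likewise $|g|^2/N\to1$ in $L^2$ for groupwise Gaussian $g\in\mathbb R^N$.

**Lemma 2.** *If $b$ is stable, so is $Ub$. If also $\operatorname{Var}|b|=o(N)$, then $\big\|Ub-\|b\|g\big\|\to0$ for some groupwise Gaussian $g$. The same statements hold for $W$, and $\|Wa\|\le\|a\|$.*

*Proof.* Row $A_i$ is independent of $\mathbb E_ib$, so $\|Ub\|^2\le\frac mN\|b\|^2$. The derivative $\partial_{i'j}(Ub)_i$ equals $\mathbb E_ib_j$ if $i'=i$, vanishes for other $i'$ in the group of $i$, and equals $A_i\cdot\mathbb E_i\partial_{i'j}b$ otherwise. Summing squares gives $\mathcal E(Ub)\le\frac mN(\|b\|^2+\mathcal E(b))$.

Let $g_i$ be $\sqrt N$ times the component of $A_i$ along $\mathbb E_ib$, or along a fixed direction if $\mathbb E_ib=0$. This direction is common to the group of $i$ and independent of its rows. Hence $g$ is groupwise Gaussian, and $(Ub)_i=g_i|\mathbb E_ib|/\sqrt N$ with independent factors.

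For $X\ge0$ we have $\mathbb E(X-\sqrt{\mathbb EX^2})^2\le2\operatorname{Var}X$. Together with (A2), this gives

$$
\big\|Ub-\|b\|g\big\|^2=\frac1{N^2}\sum_i\mathbb E\big(|\mathbb E_ib|-\sqrt N\|b\|\big)^2\le\frac{2n}N\mathcal E(b)+\frac{4m}{N^2}\operatorname{Var}|b|\to0 .
$$

For $W$, exchange rows and columns, which replaces $m$ by $N$ in these bounds. ∎

### 3. Two inequalities for the trained classifier

The loss has corners, so we smooth it at scale $\epsilon=1/\log N$. By (A1), every subgradient of $\ell$ at a point has squared norm at most $C\ell$ at that point. The subgradient inequality and (F3) then give

$$
(1-C\epsilon)\ell\le\ell_\epsilon\le\ell,\qquad |\nabla\ell_\epsilon|^2\le C\,\ell\circ\operatorname{prox}_\epsilon\le C\ell_\epsilon .
$$

Let $w$ minimize $\frac12|w|^2+\sum_\mu\ell_\epsilon(A^\mu w)$, and put

$$
v=Aw,\qquad \lambda^\mu=\nabla\ell_\epsilon(v^\mu),\qquad r=\|w\| .
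$$

Stationarity reads $w=-A^{\mathsf T}\lambda$, so $\langle\lambda,v\rangle=-r^2$. Comparison with the zero vector bounds $|w|^2$, $\sum_\mu\ell(v^\mu)$ and $|\lambda|^2$ by $CN$, for every $A$. Also $L(w)\le L^*/(1-C\epsilon)$, so strong convexity of $L$ gives

$$
|w-w^*|^2/N\le L(w)-L^*\le C\epsilon .\tag{A4}
$$

**Lemma 3.** *The vectors $w,\lambda,v$ are stable, and $\operatorname{Var}|w|$ and $\operatorname{Var}|\lambda|$ are $o(N)$.*

*Proof.* Change $A$ to $A+B$. The exact increments satisfy

$$
\delta v=(A+B)\,\delta w+Bw,\qquad \delta w=-(A+B)^{\mathsf T}\delta\lambda-B^{\mathsf T}\lambda .
$$

By (F3),

$$
\epsilon|\delta\lambda|^2\le\delta\lambda\cdot\delta v=-|\delta w|^2-\delta w\cdot B^{\mathsf T}\lambda+\delta\lambda\cdot Bw .
$$

Cauchy–Schwarz now gives

$$
|\delta w|^2+\epsilon|\delta\lambda|^2\le|B^{\mathsf T}\lambda|^2+|Bw|^2/\epsilon .\tag{A5}
$$

Thus $w$ and $\lambda$ are $C\sqrt N/\epsilon$-Lipschitz in the Frobenius norm, and (F1) bounds both variances by $C/\epsilon^2$.

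Taking $B$ with one nonzero entry gives $|\partial_{ij}w|^2+\epsilon|\partial_{ij}\lambda|^2\le\lambda_i^2+w_j^2/\epsilon$. Summing over $i,j$ shows that $w$ and $\lambda$ are stable. Finally $|\partial_{ij}v|\le|w_j|+\|A\|_{\rm op}|\partial_{ij}w|$, so $v$ is stable by (F2). ∎

**Lemma 4.** *There are groupwise Gaussian vectors $g,g'\in\mathbb R^m$ such that*

$$
\|v-rg\|\le r+o(1),\tag{A6}
$$

$$
\langle\lambda,g'\rangle\ge\|\lambda\|-r-o(1).\tag{A7}
$$

*Proof.* Apply Lemma 1 to the stable vectors $a=v-Uw$ and $b=w$:

$$
\|a\|^2=\langle Wa,w\rangle+o(1)\le r\|a\|+o(1).
$$

Hence $\|a\|\le r+o(1)$. Lemma 2 replaces $Uw$ by $rg$ and gives (A6).

Next take $a=\lambda$ and $b=W\lambda$, and write $\rho=\|\lambda\|$. By Lemma 2, $b$ is stable and within $o(1)$ of $\rho$ times a groupwise Gaussian vector. In particular $\|b\|=\rho+o(1)$ and $\operatorname{Var}|b|=o(N)$. A second use of Lemma 2 gives a groupwise Gaussian $g'$ with $\|Ub+\rho g'\|\to0$. By stationarity and Lemma 1,

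$$
r\rho\ge-\langle w,b\rangle=\langle\lambda,Ab\rangle=-\rho\langle\lambda,g'\rangle+\rho^2+o(1).
$$

So $X=\rho-r-\langle\lambda,g'\rangle$ satisfies $\rho X_+\to0$. Since $X_+\le C\rho$, it follows that $X_+\to0$. This is (A7). ∎

### 4. Solving the self-consistent equations

A *mean-field solution* consists of numbers $r_*,k\ge0$ and square-integrable functions $V,\Lambda$ of $t$ such that

$$
\Lambda\in\partial\ell(V),\qquad V=r_*t-k\Lambda,\qquad k\|\Lambda\|=r_*,\qquad \langle\Lambda,t\rangle\ge\|\Lambda\|-r_*,\tag{A8}
$$

with equality in the last relation if $r_*>0$. By (F3), the solutions with $r_*>0$ are exactly the positive solutions of (7), with $q=r_*^2$. Every solution satisfies

$$
\|V-r_*t\|=r_*,\qquad \langle\Lambda,V\rangle=-r_*^2 .\tag{A9}
$$

**Lemma 5.** *There is a mean-field solution with $r_*>0$ if $\alpha<\alpha_C$, and one with $r_*=0$ if $\alpha\ge\alpha_C$.*

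*Proof.* Let $x\ge0$ minimize $\psi(x)=\mathbb E\min_{S\in K}|t+xS|^2$, which is continuous and at least $x^2$. By symmetry of $t$, $\alpha_C^{-1}=d-\psi(x)$.

Let $S=S(t)$ attain the inner minimum; if $x=0$, let it minimize $S\cdot t$. Put $u=t+xS$. Optimality of $S$ gives $h(u)=S\cdot u$. Varying $x$ with $S(t)$ held fixed gives $\mathbb E[S\cdot u]=0$. At $x=0$ this variation gives only $\mathbb E h(t)\ge0$, but the reverse inequality holds by concavity of $h$. Therefore

$$
\mathbb E\,h(u)=0,\qquad \langle S,t\rangle=-x\|S\|^2,\qquad \|xS\|^2=\alpha\big(d-\mathbb E|u|^2\big)=\alpha/\alpha_C .
$$

If $\alpha\ge\alpha_C$, take $r_*=k=0$, $V=0$ and $\Lambda=-cS$. Then $\Lambda\in\partial\ell(0)$ and $\langle\Lambda,t\rangle=cx\|S\|^2\ge\|\Lambda\|$, as required.

If $\alpha<\alpha_C$, minimize

$$
J(\varrho,\xi)=\tfrac12\varrho^2+\alpha\,\mathbb E\,\ell(\varrho t+\xi)\quad\text{subject to}\quad\|\xi\|\le\varrho .
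$$

The feasible sublevel sets are closed, convex and bounded in a Hilbert space, so a minimizer $(r_*,\xi_*)$ exists.

Let $e_0=(1,\vec0)$. Since $\|xS\|<1$, the choice $\xi=\varrho(xS+\delta e_0)$ is feasible for a small $\delta>0$. By (A1) it gives $J\le J(0,0)-c\alpha\delta\varrho+O(\varrho^2)$. Hence $r_*>0$.

Put $V=r_*t+\xi_*$. By (F4) there are $\beta\ge0$ and $\Lambda\in\partial\ell(V)$ with

$$
r_*+\langle\Lambda,t\rangle=\beta,\qquad -\Lambda\in\beta\,\partial\|\cdot\|(\xi_*).
$$

If $\beta=0$, then $\Lambda=0$ and $r_*=0$, a contradiction. So the constraint is active and $\Lambda=-\beta\xi_*/r_*$. This is (A8), with equality, for $k=r_*/\beta$. ∎

### 5. Convergence of the norm, fields and loss

Fix any mean-field solution. Convexity gives, for each $\mu$,

$$
\ell(v^\mu)\ge\ell(V(g^\mu))+\Lambda(g^\mu)\cdot\big(v^\mu-V(g^\mu)\big),
$$

$$
\ell(V(g'^\mu))\ge\ell_\epsilon(V(g'^\mu))\ge\ell_\epsilon(v^\mu)+\lambda^\mu\cdot\big(V(g'^\mu)-v^\mu\big).
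$$

Add these, sum over $\mu$ and take expectations. The terms $\ell(V(g^\mu))$ and $\ell(V(g'^\mu))$ cancel because they have the same law. Since $0\le\ell-\ell_\epsilon\le C\epsilon\ell$, we obtain

$$
\langle\Lambda(g),v-V(g)\rangle+\langle\lambda,V(g')-v\rangle\le o(1).\tag{A10}
$$

Put $\xi=v-rg$ and $\Delta=r\|\Lambda\|+\langle\Lambda(g),\xi\rangle$. By (A6) and Cauchy–Schwarz, $\Delta\ge-o(1)$. By (A8) and (A9), the first term in (A10) is

$$
r\langle\Lambda,t\rangle+\langle\Lambda(g),\xi\rangle+r_*^2+o(1)\ \ge\ \Delta-rr_*+r_*^2-o(1).
$$

By (A9), Cauchy–Schwarz and (A7), the second term is at least

$$
r_*\big(\langle\lambda,g'\rangle-\|\lambda\|\big)+r^2-o(1)\ \ge\ r^2-rr_*-o(1).
$$

Therefore $(r-r_*)^2+\Delta\le o(1)$, so $r\to r_*$ and $\Delta\to0$. Using (A6) and $k\|\Lambda\|=r_*$ once more,

$$
\|\xi+k\Lambda(g)\|^2\le(r-r_*)^2+2k\Delta+o(1)\to0 .
$$

Thus $\|v-V(g)\|\to0$. By (A4), (F2) and $\operatorname{Var}|w|=o(N)$,

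$$
|w^*|^2/N\to r_*^2,\qquad \|Aw^*-V(g)\|\to0 .\tag{A11}
$$

*Uniqueness.* The objects $r,v,g$ were constructed without reference to the mean-field solution. Hence all solutions have the same $r_*=\lim r$. If $r_*>0$, they also have the same $k$, because $\langle g,rg-v\rangle\to k\langle t,\Lambda\rangle=(1-k)r_*$. With Lemma 5, this proves the assertions about solutions of (7) in (i) and (ii).

*Fields and loss.* For $\varphi$ as in the theorem, (A11) and Cauchy–Schwarz allow us to replace $A^\mu w^*$ by $V(g^\mu)$ in the empirical average. The function $V$ is Lipschitz in $t$, so (A3) applies and gives the limit $\mathbb E\varphi(V)$.

Taking $\varphi=s^2$ gives $L^*\to r_*^2+c\alpha\,\mathbb E\,s(V)^2$. By (A1), $\Lambda\cdot V=-cs(1-s)$, so (A9) turns this limit into $c\alpha\,\mathbb E\,s(V)$. When $r_*=0$ we have $V=0$, and the limit is $c\alpha$. This completes (ii).

### 6. The classifier vanishes above capacity

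Let $\alpha>\alpha_C$. We show that a nonzero classifier would contradict (ii) for a slightly smaller manifold.

Let $\Pi$ project onto the linear space parallel to $K$, of dimension $D'$, and fix $S^\circ$ in the relative interior of $K$. Since $(I-\Pi)S$ is constant on $K$, we have $\psi\ge d-D'$. Hence $\alpha D'\ge\alpha/\alpha_C>1$.

In an orthonormal basis of that space, the blocks $\sqrt N\,\Pi A^\mu$ form a standard Gaussian $m'\times N$ matrix $G$, with $m'=PD'$. For a fixed unit vector $\theta$ and $0<\gamma<1$, the volume of the $\ell_1$ ball gives

$$
\mathbb P\big(|G\theta|_1\le2\gamma m'\big)\le(2\pi)^{-m'/2}\frac{(4\gamma m')^{m'}}{m'!}\le(5\gamma)^{m'} .
$$

By (F2), $\|G\|_{\rm op}\le C\sqrt{m'}$ with probability tending to one. Take a $\gamma/C$-net of the unit sphere with at most $(3C/\gamma)^N$ points. As $m'/N\to\alpha D'>1$, a union bound with small fixed $\gamma$ shows that $|G\theta|_1\ge\gamma m'$ for all unit $\theta$, with probability tending to one. On this event,

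$$
\sum_\mu|\Pi A^\mu b|\ge\gamma P\qquad\text{whenever }|b|=\sqrt N .\tag{A12}
$$

Shrink $K$ to $K'=(1-\delta)K+\delta S^\circ$, with $\delta>0$ so small that its capacity is still below $\alpha$. This is possible because the expectation in (9), at the minimizing $x$ for $K$, is continuous in $\delta$. Let $h'$ and $L'$ belong to $K'$. If $K$ contains a relative ball of radius $\kappa>0$ about $S^\circ$, then

$$
h'(u)=(1-\delta)h(u)+\delta S^\circ\!\cdot u\ \ge\ h(u)+\delta\kappa|\Pi u| .
$$

Suppose $w^*\ne0$. Then $L(w^*)\le L(0)$ and (A1) imply $\sum_\mu h(A^\mu w^*)>0$. Rescale $w^*$ to a vector $b$ of length $\sqrt N$. By (A12), $\sum_\mu h'(A^\mu b)\ge\delta\kappa\gamma P$. On the event $\|A\|_{\rm op}\le C$, (A1) now gives, for $a>0$,

$$
L'(ab)\le\frac{cP}N\,(1-2\delta\kappa\gamma a)+Ca^2 .
$$

For a small fixed $a$, this lies below $c\alpha$ by a positive constant. But $\min L'\to c\alpha$ by (ii). Hence $\mathbb P(w^*\ne0)\to0$, which proves (iii).

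### 7. Classification errors

Let $\alpha<\alpha_C$. Input noise adds an independent Gaussian of variance $\sigma^2|w^*|^2/N$ to a field. The error limits therefore follow from the weak convergence in Appendix 5, provided $S\cdot V$ and $h(V)$ have no atoms. Here $S=(1,\vec S)$ is any fixed vector.

By (A1) and (F3), $V=\operatorname{prox}_k(z)$ satisfies $z_0=V_0-ck\,s(V)$. Move $z$ by $aS$ with $a>0$. Then $z_0$ changes, so $V$ changes, and (F3) gives $aS\cdot\delta V\ge|\delta V|^2>0$. Thus $S\cdot V$ is strictly increasing along lines parallel to $S$.

Now move $z$ by $ae_0$ and suppose $h(V)$ is unchanged. Then $\delta V_0=a$. Since $|\delta V|\le a$, we get $\delta V=ae_0$, which raises $h$ by $a$, a contradiction.

In both cases each line of a parallel family meets a level set at most once. By Fubini's theorem there are no atoms.

### 8. The replica expression, points and spheres

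*Replica expression.* Rescaling by $\sqrt q$ and restoring the slack as a variable $a$ gives

$$
\frac{2k}{q}\,\ell_k(\sqrt q\,t)=\min_{h(u)+a\ge1/\sqrt q}\big\{|u-t|^2+cka^2\big\}.
$$

Shift $u_0$ by $a$ and minimize over $a$. The result is the minimum in (8), so $\mathcal L=q-q/k+2\alpha\,\mathbb E\,\ell_k(z)$.

Since $\partial_k\ell_k=-|z-V|^2/(2k^2)$ and $\nabla\ell_k=(z-V)/k$, the conditions $\partial_k\mathcal L=\partial_q\mathcal L=0$ are (7). At their solution $\mathcal L=q+c\alpha\,\mathbb E\,s(V)^2$, the limit found in Appendix 5. This completes (i) and the theorem. ∎

*Spheres.* By (A1) and (F3), $V_0=z_0+cks$, and $\vec V$ is parallel to $\vec z$ with length $(|\vec z|-ckRs)_+$. Hence

$$
s=\max\big\{0,\ 1-z_0+R|\vec z|-ck(1+R^2)s,\ 1-z_0-cks\big\}.
$$

Each entry is nonincreasing in $s$, so $s$ is the largest of the three separate fixed points. This gives (4), and (7) becomes (5).

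Equation (9) reads $\alpha_C^{-1}=D-\min_{x\ge0}\{x^2+\mathbb E(\tau-xR)_+^2\}$. The minimizer satisfies $x=R\,\mathbb E(\tau-xR)_+$. Substituting it gives $\alpha_C^{-1}=\mathbb E\tau^2-\mathbb E[\tau(\tau-xR)_+]$, which is (6).

*Points and center-slacks.* For $R=0$ the same formulas give $\alpha_C=\infty$, the fields (2), and $\vec V=\vec z$. Integration by parts gives $\mathbb E[-z_0(1-z_0)_+]=qH(-q^{-1/2})$, which turns (5) into (1). Since $\vec V\sim\mathcal N(0,qI_D)$ is independent of $V_0$, part (i) yields the error formulas of Sections II A and II C 1.
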